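\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\inter}{int}

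\title{Passive $O(1/k)$ perturbations of smooth nontrapping media can defeat nearby preconditioning in three dimensions but not in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nontrapping Helmholtz or Maxwell problem with wavenumber $k$ is known to be a good preconditioner for any problem whose coefficients differ from its own by at most $\Lambda/k$ in $L^\infty$, provided that $\Lambda$ is sufficiently small. Can ``sufficiently small'' be replaced by ``bounded''? We study this question for smooth isotropic background media, with no obstacle and with the exact radiation condition, and for passive perturbations (those that add no energy).

In three dimensions the answer is no. We construct a nontrapping medium and real $O(1/k)$ perturbations of it (scalar for Helmholtz, matrix-valued for Maxwell) whose solution operators grow faster than every power of $k$. With the background as preconditioner, worst-case GMRES makes asymptotically no progress in any fixed number of steps. The answer is yes if the medium admits a function that is strictly convex along rays, and hence for every nontrapping medium in two dimensions. For large $k$ the solution operator is then bounded by $k\exp(C(1+\Lambda^2))$, and for the Helmholtz equation the exponent $\Lambda^2$ is sharp.
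\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

When many time-harmonic wave problems with similar coefficients must be solved, as in uncertainty quantification, it is natural to factorise one Galerkin matrix and use it to precondition the others. This is called \emph{nearby preconditioning}.

\paragraph{The smallness condition.}
Let $\mA_1,\mA_2$ be Galerkin matrices of the Helmholtz or Maxwell operators
\begin{equation}\label{eq:operators}
-k^{-2}\nabla\cdot(\mu_\ell^{-1}\nabla)-\epsilon_\ell
\qquad\text{or}\qquad
k^{-2}\curl(\mu_\ell^{-1}\curl)-\epsilon_\ell,\qquad \ell=1,2.
\end{equation}
Extending \cite{GGS,GPS}, Spence \cite[Theorem 4.2]{Sp} bounds $\mathsf I-\mA_2^{-1}\mA_1$ by the $L^\infty$ difference of the coefficients times the norm of the solution operator. The hypotheses are that the discretisation is stable and that this product is small. For a nontrapping problem the solution operator has norm of order $k$, so the smallness condition reads
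\begin{equation}\label{eq:small}
k\|\mu_1^{-1}-\mu_2^{-1}\|_{L^\infty}+k\|\epsilon_1-\epsilon_2\|_{L^\infty}\le\Lambda,
\qquad \Lambda\text{ sufficiently small}.
\end{equation}
The underlying PDE fact is that, under \eqref{eq:small}, the $O(k)$ bound passes from one problem to the other \cite[Lemma 5.2]{Sp}.

\paragraph{The question studied here.}
Smallness is needed if the two \emph{solutions} are to be close \cite[Lemma 2.7]{GPS}, but GMRES does not need them to be close. We therefore ask whether the $O(k)$ bound, and $k$-independent convergence of GMRES, persist for every fixed $\Lambda$.

There is good reason to expect that they do. A real perturbation $k^{-1}W(x)$, with $W$ smooth and fixed, changes the phase of a wave but not its ray. A perturbation that oscillates on the scale of the wavelength can act as a Bragg mirror, but for fixed $\Lambda$ such a mirror still transmits a fixed fraction of an incident wave. The main result of this paper is that, in three dimensions, perturbations of this size can nevertheless confine a wave almost perfectly.

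\subsection{Informal statement of the main results}

The background problem has $\mu=I$ and $\epsilon=n^2$, where $n$ is smooth, nontrapping, and equal to one outside a ball. There is no obstacle and the radiation condition is imposed exactly. The perturbations are passive, are supported in the ball, may depend on $k$, and have $L^\infty$ norm at most $\Lambda/k$.

\paragraph{Three dimensions (Theorems \ref{thm:main} and \ref{thm:medium}).}
There are a nontrapping $n$ and a finite $\Lambda_0$ such that, for every large $k$, some smooth real perturbation of $\epsilon$ of size at most $\Lambda_0/k$ has a quasimode with error $O(k^{-\infty})$. The inf-sup constant of the perturbed problem thus decays faster than any power of $k$. If this problem is preconditioned by the background, then for each fixed $m$ the worst-case relative residual after $m$ steps of GMRES tends to one as $k\to\infty$. This holds for both equations, and it carries over to sufficiently fine convergent Galerkin discretisations.

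\paragraph{Two dimensions, and media with a convex function (Theorems \ref{thm:convex} and \ref{thm:sharp}).}
Suppose that some function is strictly convex along all rays; in two dimensions this follows from nontrapping. Then every $\Lambda$ is allowed. For $k\ge C(1+\Lambda^2)$ the solution operator is bounded by $k\exp(C(1+\Lambda^2))$, and GMRES converges in a $k$-independent number of steps if the \emph{background} problem is discretised accurately enough. For the Helmholtz equation, real perturbations attain the growth $\exp(c\Lambda^2)$.

\subsection{Discussion}

\subsubsection{How the wave is confined}
A grating of bounded strength cannot extinguish a beam that travels alone. It can do so where the beam crosses other beams, by scattering their waves into it with the opposite phase. Hence a finite family of beams loses no energy if each beam begins and ends in a region lit by the others. In free space no such family exists, since the outermost beam would have to end in the dark. A strictly convex function rules the family out for the same reason, but nontrapping does not.

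\subsubsection{Relation to earlier work}
A perturbation of size $\Lambda/k$ in \eqref{eq:operators} has the same strength as a first-order term of size $\Lambda$ added to $-\Delta-k^2$. For the \emph{Euclidean} Laplacian, high-frequency resolvent bounds with large $L^\infty$ first-order terms were proved by Vodev \cite{Vo} and by Mero\~no, Potenciano-Machado and Salo \cite{MPS}, using Carleman estimates. The PDE bound in Theorem \ref{thm:convex} adapts their method to variable media and to the Maxwell equations. Its two-dimensional case rests on a theorem of Betel\'u, Gulliver and Littman \cite{BGL}.

Our main contribution is in the opposite direction. The convexity used by the Carleman method cannot be replaced by nontrapping, and the constant that the method produces has the right order. We know of no earlier example in which real $O(1/k)$ perturbations of a smooth nontrapping medium destroy the nontrapping bound.

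Building a potential out of approximate solutions when a convexity condition fails is a classical idea in unique continuation; see Alinhac and Baouendi \cite{AB}. Related constructions show that Carleman estimates have optimal constants \cite{Me,DZZ}. The potentials in those works are complex or act on systems. A complex potential of unrestricted sign would not answer our question, because it can supply energy to the wave. Lemma \ref{lem:absorb} below produces a real coefficient by iterating Runge approximation on the scale of the wavelength.

It is already known that nontrapping does not imply the existence of a strictly convex function. Indeed, Lam \cite{La} and Amar \cite{Am} recently constructed simple manifolds without convex foliations. We need a conformally Euclidean example in three dimensions with the specific property in Definition \ref{def:geom}(c), and so we give a direct construction.

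\subsubsection{What is not proved}
Our two geometric conditions exclude each other, but we do not show that every three-dimensional nontrapping medium satisfies one of them. The perturbations in Theorem \ref{thm:main}, and the right-hand sides on which GMRES stagnates, are specially designed, so the theorem says nothing about typical random perturbations. We do not estimate $\Lambda_0$, nor the dependence on $\Lambda$ of the iteration count in Theorem \ref{thm:convex}.

\paragraph{Outline of the paper.}
The problems are defined in \S\ref{sec:class}, and \S\ref{sec:recap} collects the facts about rays that we use. The results are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}.

\section{The Helmholtz and Maxwell problems considered}\label{sec:class}

Let $B_r$ be the open ball of radius $r$ about the origin in $\R^d$. In the Helmholtz case $d\in\{2,3\}$ and $\cD:=k^{-1}\nabla$. In the Maxwell case $d=3$ and $\cD:=k^{-1}\curl$. Let $\cD^*$ be the formal adjoint of $\cD$. Unlabelled norms of functions are $L^2$ norms, and $O(k^{-\infty})$ means $O(k^{-M})$ for every $M$.

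\paragraph{The operators.}
A \emph{medium} is a positive function $n\in C^\infty(\R^d)$ with $\supp(n-1)\subset B_1$. Put
\[
P:=\cD^*\cD-n^2,\qquad Ju:=(u,\cD u),\qquad J^*(f_0,f_1):=f_0+\cD^*f_1 .
\]
The operator \eqref{eq:operators} with coefficients $\mu,\epsilon$ is then
\[
P_Q:=P+J^*QJ,\qquad Q:=\diag\big(n^2-\epsilon,\ \mu^{-1}-I\big).
\]

\begin{definition}[Passive perturbations of size $\Lambda/k$]
$\cQ(\Lambda,k)$ is the set of such $Q\in L^\infty$ that vanish outside $B_1$ and satisfy $\|Q\|_{L^\infty}\le\Lambda/k$ and $\Im (Q(x)z\cdot\overline z)\le0$ for all complex vectors $z$ and almost every $x$.
\end{definition}

This set is convex. It allows real symmetric perturbations of either sign, as well as added absorption.

\paragraph{The solution operator.}
Let $\cH$ be $H^1(B_2)$ or $H(\curl;B_2)$, with $\|u\|_{\cH}:=\|Ju\|_{L^2(B_2)}$. Let $\cA_Q=\cA_0+J^*QJ:\cH\to\cH^*$ be the variational form of $P_Q$, with the exact Dirichlet-to-Neumann or Calder\'on map on $\partial B_2$. The operator $\cA_0$ is invertible for every $k>0$; see \cite{CK,Mo}. For $f\in L^2(B_1)$, let $\cS_Qf\in\cH$ be the restriction to $B_2$ of the outgoing solution of
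\begin{equation}\label{eq:pde}
P_Qu=J^*f\quad\text{in }\R^d,\qquad Ju\in L^2_{\rm loc}.
\end{equation}
We set $\|\cS_Q\|:=\infty$ if this problem is not well posed. Since $\cS_Q=\cA_Q^{-1}J^*$, a lower bound on $\|\cS_Q\|$ is also a lower bound on $\|\cA_Q^{-1}\|_{\cH^*\to\cH}$, the reciprocal of the inf-sup constant.

\paragraph{Galerkin matrices and GMRES.}
Given a finite-dimensional $\cH_N\subset\cH$, let $\mA_Q$ be the Galerkin matrix of $\cA_Q$, and let $\cS_{Q,N}$ be the Galerkin counterpart of $\cS_Q$. We identify coefficient vectors with elements of $\cH_N$ and use the norm of $\cH$; this is the norm $\|\cdot\|_{\mathsf D}$ of \cite{Sp}. Whenever the inverses exist,
\begin{equation}\label{eq:precond}
\cA_{Q'}^{-1}\cA_Q=I+\cS_{Q'}(Q-Q')J,\qquad
\mA_{Q'}^{-1}\mA_Q=I+\cS_{Q',N}(Q-Q')J .
\end{equation}
After $m$ steps from a zero initial guess, GMRES applied to $\cM x=y$ has relative residual
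\[
\res_m(\cM,y):=\min\big\{\|\Phi(\cM)y\|_{\cH}/\|y\|_{\cH}\ :\ \Phi\text{ a polynomial},\ \deg\Phi\le m,\ \Phi(0)=1\big\}.
\]

\paragraph{Reduction to a scalar principal part.}
Let $g:=n^2dx^2$, and let $P_g:=-k^{-2}\Delta_g-1$ act on each Cartesian component. Define
\[
\tP:=n^{-2}P\ \ \text{(Helmholtz)},\qquad
\tP u:=n^{-2}Pu-k^{-2}\nabla\big(n^{-4}\dive(n^2u)\big)\ \ \text{(Maxwell)}.
\]
Since $\curl\curl=-\Delta+\nabla\dive$, in both cases
\begin{equation}\label{eq:scalar}
\tP=P_g+k^{-1}R,
\end{equation}
where $R$ is a first-order operator in $k^{-1}\partial$ whose coefficients are bounded in $C^\infty$. In the Maxwell case, $Pu=J^*f$ implies $\dive(n^2u)=-\dive f_0$. Hence, in both cases,
\begin{equation}\label{eq:reduced}
Pu=J^*f\quad\Longrightarrow\quad \tP u=R'f,
\end{equation}
where $R'$ has order at most two in $k^{-1}\partial$ and smooth bounded coefficients.

\section{Recap of rays, convex functions, and the nontrapping bound}\label{sec:recap}

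The \emph{rays} of $n$ are the geodesics of $g$. Up to parametrisation they are the solutions of
\begin{equation}\label{eq:rays}
\ddot x=\tfrac12\nabla (n^2)(x),\qquad |\dot x|=n(x).
\end{equation}

\begin{definition}[Geometric conditions]\label{def:geom}
(a) The medium is \emph{nontrapping} if every ray tends to infinity.

(b) A \emph{strictly convex function} is a real $\phi\in C^\infty(\overline{B_1})$ with $\Hess_g\phi$ positive definite.

(c) A non-empty compact set $K\subset B_1$ is \emph{nowhere convex} if for each $x\in K$ there is a ray $\gamma$ with $\gamma(0)=x$ and $\gamma(t)\in\inter K$ for all sufficiently small $t\ne0$.
\end{definition}

Condition (c) asks for only one such ray through each boundary point. A medium cannot have both a strictly convex function $\phi$ and a nowhere-convex set $K$, as one sees at a maximum of $\phi$ on $K$.

\begin{theorem}[Convex functions in two dimensions]\label{thm:BGL}
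If $d=2$, every nontrapping medium has a strictly convex function.
\end{theorem}

\begin{proof}[References for the proof]
A compact Riemannian surface with strictly convex boundary is nontrapping if and only if it carries a smooth strictly convex function; see \cite{BGL} and \cite[Lemma 2.2]{PSUZ}. Apply this to $(\overline{B_1},g)$.
\end{proof}

\begin{lemma}[The nontrapping bound]\label{lem:nt}
If $n$ is nontrapping, then $\|\cS_0\|\le Ck$ for all large $k$.
\end{lemma}

For the Helmholtz equation this is classical; see, e.g., \cite{GSW}. In \S\ref{sec:upper} we give the usual defect-measure proof in a form that covers both equations.

\section{Statement of the main results}\label{sec:results}

\subsection{The smallness condition cannot be removed in three dimensions}

\begin{theorem}[Loss of stability and stagnation of GMRES]\label{thm:main}
Let $d=3$, and let $n$ be a nontrapping medium that has a nowhere-convex set. There exist $\Lambda_0,k_0>0$ and, for every $k\ge k_0$, a real $q_k\in C_c^\infty(B_1)$ with
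\[
\|q_k\|_{L^\infty}\le\Lambda_0/k,
\]
scalar in the Helmholtz case and symmetric-matrix-valued in the Maxwell case, such that the following hold. Here $Q_k:=\diag(-q_k,0)$; that is, $\mu=I$ and $\epsilon=n^2+q_k$.
\begin{itemize}
\item[(i)] There is $u_k\in C_c^\infty(B_1)$ with $\|u_k\|=1$ and $\|(P-q_k)u_k\|=O(k^{-\infty})$. Consequently $k^{-M}\|\cS_{Q_k}\|\to\infty$ for every $M$, although $\|\cS_0\|\le Ck$.
\item[(ii)] For every $m\ge1$ there is $C_m$ such that, for all sufficiently large $k$, some $y\in\cH\setminus\{0\}$ satisfies
\[
\res_m\big(\cA_0^{-1}\cA_{Q_k},y\big)\ge1-C_m/k .
\]
\item[(iii)] Fix $m$, $k$, and $y$ as in (ii). Suppose that the orthogonal projections $\Pi_N$ onto $\cH_N$ converge strongly to $I$, and that the $\cS_{0,N}$ exist and converge strongly to $\cS_0$. Then $\res_m(\mA_0^{-1}\mA_{Q_k},\Pi_Ny)\ge1-2C_m/k$ for all large $N$.
\end{itemize}
\end{theorem}

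\begin{theorem}[Such media exist]\label{thm:medium}
There is a nontrapping medium on $\R^3$ that has a nowhere-convex set.
\end{theorem}

\begin{remark}[Other truncations]
The quasimode $u_k$ has compact support in $B_1$. The inf-sup constant of the perturbed problem is therefore also $O(k^{-\infty})$ if the radiation condition is replaced by a perfectly-matched layer or an impedance condition outside $B_1$.
\end{remark}

\begin{remark}[Exchanging the two problems]
In (ii) the nontrapping problem is the preconditioner, as when a reference medium is reused for many samples. The hypotheses of \cite[Theorem 4.2]{Sp} are instead on the problem being solved. The norm bound fails in that arrangement too. Indeed, $\cA_0^{-1}\cA_{Q_k}u_k=O(k^{-\infty})$ by (i), so the norm of $\cA_{Q_k}^{-1}\cA_0$ grows faster than every power of $k$.
\end{remark}

\subsection{The smallness condition can be removed if there is a convex function}

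\begin{theorem}[Stability and convergence for every $\Lambda$]\label{thm:convex}
Suppose that $n$ has a strictly convex function; for example, let $d=2$ and let $n$ be nontrapping. There is $C>0$, depending only on $n$, such that the following hold for all $\Lambda>0$ and $k\ge C(1+\Lambda^2)$.
\begin{itemize}
\item[(i)] For every $Q\in\cQ(\Lambda,k)$,
\[
\|\cS_Q\|\le k\exp\big(C(1+\Lambda^2)\big).
\]
\item[(ii)] There are $\eta>0$ and $m\ge1$, depending only on $n$ and $\Lambda$, with the following property. If $\mA_0$ is invertible and
\begin{equation}\label{eq:accuracy}
\|\cS_0-\cS_{0,N}\|\le\eta k,
\end{equation}
then, for all $Q_1,Q_2\in\cQ(\Lambda,k)$, the matrices $\mA_{Q_1},\mA_{Q_2}$ are invertible and
\[
\res_{jm}\big(\mA_{Q_2}^{-1}\mA_{Q_1},y\big)\le2^{-j}\quad\text{for all }y\ne0\text{ and }j\ge1 .
\]
The same bound holds for $\cA_{Q_2}^{-1}\cA_{Q_1}$. If $\mu_1=\mu_2=I$, then \eqref{eq:accuracy} is needed only on data of the form $(f_0,0)$.
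\end{itemize}
\end{theorem}

\begin{remark}[The condition \eqref{eq:accuracy}]
This condition involves only the smooth background. Consider the Helmholtz $h$-FEM of degree $p$ with $(kh)^{2p}k$ small. The estimates of \cite{GS}, combined as in \cite[\S4.3]{Sp}, give
\[
\|(\cS_0-\cS_{0,N})(f_0,0)\|_{\cH}\le C\big(1+(kh)^pk\big)\big(kh+(kh)^pk\big)\|f_0\|.
\]
For perturbations of $\epsilon$, part (ii) therefore applies in the preasymptotic regime, once $(kh)^{2p}k$ is small enough in terms of $\Lambda$. In the other cases we leave \eqref{eq:accuracy} as a hypothesis.
\end{remark}

\begin{theorem}[The exponent $\Lambda^2$ is sharp]\label{thm:sharp}
Consider the Helmholtz equation with $d\in\{2,3\}$ and any medium $n$. There are $c,\Lambda_1>0$ such that, if $\Lambda\ge\Lambda_1$ and $k$ is sufficiently large in terms of $\Lambda$, then some real $q\in C_c^\infty(B_1)$ with $\|q\|_{L^\infty}\le\Lambda/k$ gives
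\[
\|\cS_{\diag(-q,0)}\|\ge k\exp(c\Lambda^2).
\]
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

Theorem \ref{thm:medium} is proved in \S\ref{sec:medium}, Theorem \ref{thm:main} in \S\S\ref{sec:absorb}--\ref{sec:mainproof}, Lemma \ref{lem:nt} and Theorem \ref{thm:convex} in \S\ref{sec:upper}, and Theorem \ref{thm:sharp} in \S\ref{sec:sharp}. We twice use the following formula. For real vectors (or scalars) $a\neq0$ and $b$, the matrix
\begin{equation}\label{eq:Sigma}
\Sigma(b,a):=\frac{ba^T+ab^T}{|a|^2}-\frac{(a\cdot b)\,aa^T}{|a|^4}
\end{equation}
is real and symmetric, and $\Sigma(b,a)a=b$.

\subsection{Proof of Theorem \ref{thm:medium}}\label{sec:medium}

We start from a radial medium with one sphere of degenerate trapped rays, and add a weak radial force. The force is outward on average along each great circle. At each point, however, it is too weak to prevent one tangent ray from entering a slightly deformed ball.

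\paragraph{Two functions on the sphere.}
On $S^2$ let $F(\omega):=\Re(\omega_1+\ri\omega_2)^3=\sin^3\vartheta\cos3\varphi$, in spherical coordinates. Let $\lambda_+\ge\lambda_-$ be the eigenvalues of its spherical Hessian $H$. In the orthonormal coordinate frame,
\[
H_{11}-H_{22}=6\sin\vartheta\,(1+\cos^2\vartheta)\cos3\varphi,\qquad
H_{12}=-6\sin\vartheta\cos\vartheta\sin3\varphi .
\]
Thus $\lambda_+>\lambda_-$ except at finitely many points. Since $F$ is odd, $\lambda_+(-\omega)=-\lambda_-(\omega)$. So for every great circle $\gamma$,
\[
\int_\gamma\lambda_+=\frac12\int_\gamma(\lambda_+-\lambda_-)>0 .
\]
The set of great circles is compact and $\lambda_+$ is continuous. Approximating $\lambda_+$ uniformly from below, we obtain $\psi\in C^\infty(S^2)$ with
\begin{equation}\label{eq:psi}
\psi<\lambda_+\ \text{ on }S^2,\qquad \int_\gamma\psi>0\ \text{ for every great circle }\gamma .
\end{equation}

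\paragraph{The medium.}
Choose a smooth $\sigma$ on $[0,\infty)$ that equals one near $0$ and on $[2,\infty)$, vanishes at $1$, is positive elsewhere, and satisfies $\int_0^12r\sigma\,dr=1$ and $\int_1^22r\sigma\,dr=3$. Choose $\chi\in C_c^\infty((\frac12,\frac32))$ with $\chi(r)=r-1$ near $1$. Writing $x=r\omega$, define $n=n_\delta$ for small $\delta\geq 0$ by
\[
r^2n^2=\int_0^r2s\,\sigma(s)\,ds+2\delta\chi(r)\psi(\omega).
\]
Then $n$ is smooth and positive, and it equals one near the origin and for $r\ge2$. Along a solution of \eqref{eq:rays},
\begin{equation}\label{eq:virial}
\frac{d}{dt}(x\cdot\dot x)=r\ddot r+\dot r^2=\frac1{2r}\partial_r(r^2n^2)=\sigma(r)+\delta\,\frac{\chi'(r)}{r}\,\psi(\omega).
\end{equation}
When $\delta=0$, we have $n=1$ and $\frac12\nabla(n^2)=-\omega$ on $r=1$. The rays contained in this sphere are then exactly the great circles, traversed at unit speed.

\paragraph{The medium is nontrapping.}
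We claim that there is $c>0$ such that, for all small $\delta>0$, the quantity $x\cdot\dot x$ increases by at least $c\delta$ over every time interval of length $2\pi$ on every ray. If not, there are $\delta_j\to0$ and rays $x_j=r_j\omega_j$ on $[0,2\pi]$ with
\[
\int_0^{2\pi}\sigma(r_j)\,dt+\delta_j\int_0^{2\pi}\frac{\chi'(r_j)}{r_j}\psi(\omega_j)\,dt\le\frac{\delta_j}{j}.
\]
The first integral then tends to zero. So the $x_j$ are bounded, and a subsequence converges to a ray of $n_0$ with $r\equiv1$, that is, to a great circle $\gamma$. Dropping the first integral, which is non-negative, and dividing by $\delta_j$ gives $\int_\gamma\psi\le0$. This contradicts \eqref{eq:psi}.

By the claim, $x\cdot\dot x\to\infty$ on every ray. Since $|\dot x|$ is bounded, $|x|\to\infty$.

\paragraph{The nowhere-convex set.}
Let $K:=\{r\omega:0\le r\le1+\delta F(\omega)\}$. Only boundary points $x=r\omega$ need to be checked. Let $v\in T_\omega S^2$ be a unit eigenvector of $H$ for $\lambda_+(\omega)$. Take the ray through $x$ with direction $rv+\delta\,dF(v)\,\omega$, which is tangent to $\partial K$.

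At $x$ we have $r=1+O(\delta)$, $\dot r=O(\delta)$, and $\dot x=v+O(\delta)$. Also $\sigma(r)=O(\delta^2)$, because $\sigma$ has a zero minimum at $1$. Hence \eqref{eq:virial} gives $\ddot r=\delta\psi(\omega)+O(\delta^2)$. The second derivative of $F(\omega(t))$ is a smooth function of $(x,\dot x,\delta)$, and it equals $H(v,v)$ at $(\omega,v,0)$. Therefore
\[
\frac{d^2}{dt^2}\big(r-\delta F(\omega)\big)=\delta\big(\psi(\omega)-\lambda_+(\omega)\big)+O(\delta^2)<0
\]
for small $\delta>0$, uniformly in $\omega$. So the ray lies in $\inter K$ for small $t\ne0$. Finally, replacing $n(x)$ by $n(3x)$ and $K$ by $K/3$ places everything inside $B_1$. \qed

\subsection{Absorbing a residual into a real coefficient}\label{sec:absorb}

Here $d=3$, and all functions are real. We use the $C^{1/2}$ norm at the scale of the wavelength,
\[
\|v\|_*:=\sup|v|+k^{-1/2}\sup_{x\ne x'}\frac{|v(x)-v(x')|}{|x-x'|^{1/2}},
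\]
which is submultiplicative. If $Pu=e$, one would like to set $q=e/u$, but a real wave has zeros. The next lemma shows that it is enough for $u$ to be large somewhere in each ball of radius $1/k$.

\begin{lemma}[Absorbing a residual]\label{lem:absorb}
Let $K\subset B_1$ and $E\subset\inter K$ be compact, and let $c_0,C_0>0$. There are $c,C>0$ such that the following holds for all large $k$. Suppose that $u_0,e_0,r\in C_c^\infty(B_1)$ satisfy
\begin{equation}\label{eq:approx}
Pu_0=e_0+r,\qquad\|u_0\|_*\le C_0,\qquad\|e_0\|_*\le C_0/k,\qquad\supp e_0\subset E,
\end{equation}
and
\begin{equation}\label{eq:thick}
\max_{|z|\le1}|u_0(x+z/k)|\ge c_0\quad\text{for all }x\in K .
\end{equation}
Then there are smooth $u$ and $q$, with $q$ scalar (Helmholtz) or symmetric (Maxwell), such that $u-u_0$ and $q$ are supported in $K$ and
\[
\|u-u_0\|_*+\|q\|_*\le C/k,\qquad \|(P-q)u-r\|_*\le e^{-ck},\qquad\|u\|_{L^2}\ge c .
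\]
\end{lemma}

The proof repeatedly moves the residual to where $u$ is large, by means of the following constant-coefficient result. Let $L_\kappa$ be $-\Delta-\kappa^2$ or $\curl\curl-\kappa^2$.

\begin{lemma}[Moving a source into a small ball]\label{lem:runge}
Given $\varrho,\beta\in(0,1)$, there is $C>0$ with the following property. Let $\kappa\in[\min n,\max n]$, $|z|\le1$, and $e\in C_c^\infty(B_1)$. Then $e=L_\kappa v+b+e'$, where $v,e'\in C_c^\infty(B_4)$, $b\in C_c^\infty(z+B_\varrho)$, and
\[
\|v\|_{C^{1/2}}+\|b\|_{C^{1/2}}\le C\|e\|_{C^{1/2}},\qquad\|e'\|_{C^{1/2}}\le\beta\|e\|_{C^{1/2}} .
\]
\end{lemma}

\begin{proof}
Let $\cN_\kappa$ be convolution with $\cos(\kappa|x|)/(4\pi|x|)$, followed in the Maxwell case by $I+\kappa^{-2}\nabla\dive$. Then $L_\kappa\cN_\kappa=I$. By Schauder estimates, $\cN_\kappa$ maps $C^{1/2}$ functions supported in $\overline{B_2}$ into $C^{1/2}(\overline{B_4})$, with a bound uniform in $\kappa$. Let $Y:=\overline{B_4}\setminus B_3$.

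If $e$ is continuous and supported in $\overline{B_1}$, then $\cN_\kappa e$ lies in the closure in $C^2(Y)$ of $\{\cN_\kappa b:b\in C_c^\infty(z+B_\varrho)\}$. To see this, let $T$ be a continuous functional on $C^2(Y)$ that annihilates this set. Applying $T$ to the kernel of $\cN_\kappa$ gives a function of the source point that is real-analytic in $B_3$ and vanishes on $z+B_\varrho$. It therefore vanishes in $B_3$, so $T(\cN_\kappa e)=0$. The assertion follows from the Hahn--Banach theorem.

Fix $\beta'>0$. The triples $(\kappa,z,e)$ with $\|e\|_{C^{1/2}}\le1$ and $\supp e\subset\overline{B_1}$ form a compact set when $e$ is given the uniform norm. For each triple there is a $b\in C_c^\infty(z+B_\varrho)$ with $\|\cN_\kappa(e-b)\|_{C^2(Y)}<\beta'$, and the same $b$ works for all nearby triples. Thus finitely many functions $b$ suffice, and their norms are bounded.

Take $\chi\in C_c^\infty(B_4)$ equal to one near $\overline{B_3}$, and set
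\[
v:=\chi\cN_\kappa(e-b),\qquad e':=-[L_\kappa,\chi]\cN_\kappa(e-b).
\]
Then $e=L_\kappa v+b+e'$. The commutator has order one and is supported in $Y$, so $\|e'\|_{C^{1/2}}\le C_\chi\beta'$. Choose $\beta'=\beta/C_\chi$; the general case follows by homogeneity in $e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:absorb}]
Let $\varrho:=(c_0/2C_0)^2$, and suppose that $u$ is smooth with $\|u-u_0\|_*\le c_0/4$. By \eqref{eq:thick} and the H\"older bound on $u_0$, for each $x\in K$ there is $|z|\le1$ with
\begin{equation}\label{eq:bright}
|u|\ge c_0/4\quad\text{on }x+k^{-1}(z+B_\varrho).
\end{equation}

\emph{One step.} Let $e$ be smooth, and suppose that the $5/k$-neighbourhood of $\supp e$ lies in $K$. We show that
\begin{equation}\label{eq:step}
e=Pv+q'u+e',\qquad\|v\|_*+\|q'\|_*\le C_1\|e\|_*,\qquad\|e'\|_*\le\tfrac14\|e\|_*,
\end{equation}
where $v,q',e'$ are smooth and supported in that neighbourhood, $q'$ is symmetric, and $C_1$ is independent of $k$, $u$, and $e$.

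Take a partition of unity $\zeta_i=\zeta(k(\cdot-x_i))$, with $x_i\in(2k)^{-1}\mathbb Z^3$ and a fixed $\zeta\in C_c^\infty(B_1)$. If $\zeta_ie\not\equiv0$, then $x_i\in K$. Apply Lemma \ref{lem:runge} to $\zeta_ie$ in the variable $k(x-x_i)$, with $\kappa=n(x_i)$ and with $z$ from \eqref{eq:bright}. In the original variable this gives
\[
\zeta_ie=Pv_i+b_i+e_i'+\big(n^2-n(x_i)^2\big)v_i .
\]
Set
\[
v:=\sum_iv_i,\qquad q':=\sum_i\Sigma(b_i,u),\qquad e':=\sum_i\Big(e_i'+\big(n^2-n(x_i)^2\big)v_i\Big).
\]
By \eqref{eq:Sigma} and \eqref{eq:bright}, $\Sigma(b_i,u)$ is smooth, $\Sigma(b_i,u)u=b_i$, and $\|\Sigma(b_i,u)\|_*\le C\|b_i\|_*$. The $i$th terms are supported in $x_i+B_{4/k}$, and these balls have bounded overlap. Therefore
\[
\|e'\|_*\le\big(C'\beta+C(\beta)/k\big)\|e\|_*,
\]
where $C'$ depends only on $\zeta$. Choosing $\beta=1/(8C')$ and then $k$ large gives \eqref{eq:step}.

\emph{Iteration.} Put $q_0:=0$. Given $(P-q_j)u_j=e_j+r$, apply \eqref{eq:step} to $u_j$ and $e_j$, and define
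\[
u_{j+1}:=u_j-v,\qquad q_{j+1}:=q_j+q',\qquad e_{j+1}:=e'+q_{j+1}v .
\]
Then
\[
(P-q_{j+1})u_{j+1}=e_j+r-q'u_j-Pv+q_{j+1}v=e_{j+1}+r .
\]
For large $k$, induction gives
\[
\|e_j\|_*\le2^{-j}C_0/k,\qquad\|u_j-u_0\|_*+\|q_j\|_*\le C_1\sum_{i<j}\|e_i\|_*\le2C_0C_1/k,
\]
because $\|e_{j+1}\|_*\le(\frac14+2C_0C_1^2/k)\|e_j\|_*$. The supports of $e_j$, $q_j$, and $u_j-u_0$ lie within $5j/k$ of $E$. We can therefore take $\lfloor k\dist(E,\partial K)/6\rfloor$ steps, and we let $u,q$ be the last iterates.

Finally, there are at least $ck^3$ disjoint balls of radius $2/k$ centred in $K$. Thus \eqref{eq:bright} gives $\|u\|_{L^2}\ge c$.
\end{proof}

\subsection{A finite family of beams that lights its own ends}

\begin{lemma}\label{lem:beams}
Let $d=3$ and let $K$ be nowhere convex. There are a compact $E\subset\inter K$ and $c_0,C_0>0$ such that, for all large $k$, some real $u_0,e_0,r$ satisfy \eqref{eq:approx} and \eqref{eq:thick}, with $\|r\|_*=O(k^{-\infty})$. Their supports lie in a fixed compact subset of $B_1$.
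\end{lemma}

\begin{proof}
\emph{One beam.} Fix $x_0\in K$ and a strongly convex geodesic ball $U\Subset B_1$ about it. Choose a unit-speed ray $\gamma:[-2\ell,2\ell]\to U$ with $\gamma(0)=x_0$ and $\gamma(\pm\ell)\in\inter K$. Let $o:=\gamma(-2\ell)$ and $\varphi:=\dist_g(\cdot,o)$. Then $\varphi$ is smooth on $U\setminus\{o\}$ and $|\nabla\varphi|=n$.

By \eqref{eq:scalar}, inserting $e^{\ri k\varphi}\sum_{j\ge0}k^{-j}\alpha_j$ into $\tP$ gives linear ordinary differential equations for the $\alpha_j$ along the rays from $o$. We prescribe initial data on a small disc through $x_0$ transversal to $\gamma$: a bump function for $\alpha_0$, and zero for the other $\alpha_j$. We take $\alpha_0(x_0)\ne0$, and in the Maxwell case $\alpha_0(x_0)\perp\nabla\varphi(x_0)$. Borel summation gives a function $W$ on the region $\ell/2<\varphi<7\ell/2$, supported in a thin tube about $\gamma$, with $\tP W=O(k^{-\infty})$ in $C^\infty$.

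In the Helmholtz case put $w:=W$. In the Maxwell case put $w:=n^{-2}\cD^*\cD W$. Since $\curl\nabla=0$, we then have $Pw=\cD^*\cD\tP W$, and the leading amplitude of $w$ is the part of $\alpha_0$ orthogonal to $\nabla\varphi$. In both cases $Pw=O(k^{-\infty})$.

Let $\theta\in C_c^\infty(\R)$ equal one on $[\ell,3\ell]$ and have slightly larger support. The \emph{beam} is
\[
\theta(\varphi)w=\big(a+O(k^{-1})\big)e^{\ri k\varphi},\qquad a(x_0)\ne0 .
\]
Up to $O(k^{-\infty})$, its image under $P$ is $[P,\theta(\varphi)]w$. This function is $O(k^{-1})$ in $\|\cdot\|_*$ and is supported near $\gamma(\pm\ell)$. If the disc and $\supp\theta'$ are small enough, its support lies in a fixed compact subset of $\inter K$. These properties persist when the source $o$ is moved slightly, and $a$ depends continuously on $o$.

\emph{Avoiding cancellation.} Finitely many sets $\{a\ne0\}$ cover $K$. Take three copies of each of the corresponding beams, index all the beams by $j$, and move the sources $o_j$ independently in small open sets. Each $x\in K$ still has $a_j(x)\ne0$ for at least three $j$. The $j$th beam stays supported in a fixed open set $U_j'$ on which $\varphi_j$ is smooth in $(x,o_j)$.

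For $x\in U_j'$, the map $o_j\mapsto\xi_j:=\nabla\varphi_j(x)/n(x)\in S^2$ is a submersion, because $\xi_j$ is the direction of $-\exp_x^{-1}o_j$. Take two different pairs of indices $\{i,j\}\neq\{i',j'\}$. Where all four directions are defined, the equations $\xi_i=\pm\xi_j$ and $\xi_{i'}=\pm\xi_{j'}$ cut out a submanifold of codimension four in the variables $(x,(o_l)_l)$. Since $x$ has only three components, its projection to the space of sources has measure zero. Choose the sources outside these finitely many null sets. Then at each point at most one pair of beams is parallel or antiparallel. So for each $x\in K$ there is a $j$ with
\begin{equation}\label{eq:unmatched}
a_j(x)\ne0,\qquad\nabla\varphi_j(x)\ne\pm\nabla\varphi_i(x)\quad\text{for all }i\ne j\text{ with }x\in U_i' .
\end{equation}

Let $u_0$ be the real part of the sum of the beams, and $e_0$ the real part of the sum of the commutator terms. Then \eqref{eq:approx} holds with $r=O(k^{-\infty})$. Suppose that no $c_0$ makes \eqref{eq:thick} true for all large $k$. Then, along a sequence $k\to\infty$, there are $x_k\to x$ in $K$ such that $u_0(x_k+z/k)\to0$ for $|z|\le1$. After passing to a subsequence, this limit also equals
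\[
\Re\sum_{j:\,x\in U_j'}c_j\,a_j(x)\,e^{\ri\nabla\varphi_j(x)\cdot z},\qquad|c_j|=1 .
\]
Exponentials with different frequencies are linearly independent, so this contradicts \eqref{eq:unmatched}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\paragraph{Proof of (i).}
Lemmas \ref{lem:beams} and \ref{lem:absorb} give $u$ and $q$, supported in a fixed compact subset of $B_1$, with $\|q\|_{L^\infty}\le C/k$, $\|u\|\ge c$, and $\|(P-q)u\|=O(k^{-\infty})$. Choose a real $\zeta\in C_c^\infty(B_1)$, supported away from that compact set and from $\supp(n-1)$, that equals one near some point $x^\sharp$. Set
\[
u_k:=u/\|u\|,\qquad q_k:=q+k^{-1}\zeta I .
\]
Since $\zeta u_k=0$, this proves (i); the bound on $\cS_0$ is Lemma \ref{lem:nt}.

\paragraph{Proof of (ii).}
One small singular value need not delay GMRES, since the residual polynomial may have very large coefficients. We use the term $k^{-1}\zeta$ to exclude this. By \eqref{eq:precond},
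\[
\cM:=\cA_0^{-1}\cA_{Q_k}=I-T,\qquad Tv:=\cS_0(q_kv,0),
\]
and $\|T\|\le C$ by Lemma \ref{lem:nt}. Constants below may depend on $m$.

\emph{A vector almost orthogonal to the range of $\cM$.} Define $\ell(v):=(v,Pu_k)_{L^2}$ on $\cH$. Since $u_k$ is a test function, $\ell(\cS_0(f_0,0))=(f_0,u_k)_{L^2}$. Taking $f_0=u_k$ gives $\|\ell\|_{\cH^*}\ge c/k$. Taking $f_0=q_kv$ gives $\ell(\cM v)=(v,(P-q_k)u_k)_{L^2}$. So the normalised Riesz representative $z\in\cH$ of $\ell$ satisfies
\begin{equation}\label{eq:left}
\|z\|_{\cH}=1,\qquad|(\cM v,z)_{\cH}|\le O(k^{-\infty})\|v\|_{\cH}\quad\text{for all }v\in\cH .
\end{equation}

\emph{An explicit Krylov space.} Fix a non-zero $w_0\in C_c^\infty(\R^3)$, divergence free in the Maxwell case, and let $w(x):=k^{3/2}w_0(k(x-x^\sharp))$. For large $k$, we have $n=1$ and $q_k=k^{-1}I$ near $\supp w$. Compactly supported functions are outgoing, so $T(Pv)=k^{-1}v$ for all smooth $v$ supported in $\supp w$. Hence $y^\sharp:=P^mw$ satisfies
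\[
T^jy^\sharp=k^{-j}P^{m-j}w,\qquad0\le j\le m .
\]
The functions $P^jw=(-k^{-2}\Delta-1)^jw$ are linearly independent, by the Fourier transform, and their inner products in $\cH$ do not depend on $k$. Thus $y^\sharp,\dots,T^my^\sharp$ have Gram determinant $c\,k^{-m(m+1)}$ with $c>0$.

\emph{The right-hand side.} For real $s$, the Gram determinant of the vectors $T^j(z+sy^\sharp)$, $0\le j\le m$, is a polynomial in $s$ of degree $2m+2$ with leading coefficient $c\,k^{-m(m+1)}$. So for some $s\in[0,1/k]$ it is at least $c'k^{-(m+1)(m+2)}$. Fix this $s$, and let $y:=z+sy^\sharp$.

The entries of the Gram matrix are bounded, so its least eigenvalue is at least a constant times its determinant. Therefore every polynomial $\Phi$ of degree at most $m$ satisfies
\begin{equation}\label{eq:indep}
\|\Phi(\cM)y\|_{\cH}\ge c\,k^{-(m+1)(m+2)/2}\,|\Phi|,
\end{equation}
where $|\Phi|$ is the Euclidean norm of its coefficients.

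Let $\Phi(t)=1+t\Psi(t)$ be the GMRES polynomial. Then $\|\Phi(\cM)y\|_{\cH}\le\|y\|_{\cH}=1+O(1/k)$, so by \eqref{eq:indep} the coefficients of $\Psi$ grow at most polynomially in $k$. By \eqref{eq:left},
\[
\|\Phi(\cM)y\|_{\cH}\ge\big|(y,z)_{\cH}+(\cM\Psi(\cM)y,z)_{\cH}\big|=1+O(1/k),
\]
which proves (ii).

\paragraph{Proof of (iii).}
The operators $\cM_N:=I+\cS_{0,N}Q_kJ$ on $\cH$ converge strongly to $\cM$, and so they are uniformly bounded. Hence $\cM_N^j\Pi_Ny\to\cM^jy$ for $0\le j\le m$. The limits are linearly independent by \eqref{eq:indep}, so the least-squares residuals converge too. On $\cH_N$ we have $\cM_N=\mA_0^{-1}\mA_{Q_k}$, and (iii) follows. \qed

\subsection{Proofs of Lemma \ref{lem:nt} and Theorem \ref{thm:convex}}\label{sec:upper}

Both proofs combine an estimate outside $B_1$ with an estimate for compactly supported functions. The first is a form of a bound of Burq \cite{Bu}, and it is the only place where passivity enters.

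\begin{lemma}[The field outside the scatterer]\label{lem:flux}
There are $c,C>0$, independent of $\Lambda$, such that if $k\ge1$, $Q\in\cQ(\Lambda,k)$, and $u$ is an outgoing solution of \eqref{eq:pde}, then
\[
\|u\|_{L^2(B_3\setminus B_2)}^2\le Ck\|f\|\,\|u\|_{\cH}+Ce^{-ck}\|u\|_{\cH}^2 .
\]
\end{lemma}

\begin{proof}
Write $u\sim r^{-(d-1)/2}e^{\ri kr}u_\infty$. Pairing \eqref{eq:pde} with $u$ on large balls and taking imaginary parts gives
\[
k^{-1}\|u_\infty\|^2_{L^2(S^{d-1})}=\Im(QJu,Ju)-\Im(f,Ju)\le\|f\|\,\|u\|_{\cH}.
\]
For $r>1$, each Cartesian component of $u$ is an outgoing solution of $\Delta u+k^2u=0$. Let $r^{-(d-1)/2}v(r)$ be one of its spherical-harmonic coefficients, of degree $l$, and let $Y:=|v|^2$. Then
\[
v''=(\nu r^{-2}-k^2)v,\qquad\nu:=(l+d/2-1)^2-1/4 .
\]
The function $Y$ is a multiple of $r|H^{(1)}_{l+d/2-1}(kr)|^2$. It is therefore non-increasing if $\nu\ge0$ and non-decreasing if $\nu<0$ \cite[\S13.74]{Wa}. There are three cases.

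If $\nu<0$, then $Y\le Y(\infty)$.

If $0\le\nu\le(3k/2)^2$, then $|v'|^2+(k^2-\nu r^{-2})Y$ has derivative $2\nu r^{-3}Y\ge0$ and limit $2k^2Y(\infty)$. So $Y\le CY(\infty)$ for $r\ge2$.

If $\nu>(3k/2)^2$, then $Y''\ge k^2Y/4$ on $(1,5/4]$. As $Y'\le0$, it follows that $Y(r)\ge Y(5/4)\cosh(k(5/4-r)/2)$ there. So $Y\le Y(5/4)\le Ce^{-ck}\int_1^{5/4}Y$ for $r\ge2$.

Summing over all the coefficients gives the result.
\end{proof}

Let $H_k^s$ be the Sobolev space on $\R^d$ with norm $\|(1-k^{-2}\Delta)^{s/2}\cdot\|$. A strictly convex function can be extended to a $\phi\in C_c^\infty(\R^d)$ that is strictly convex on $\overline{B_4}$. To do so, extend it smoothly, add a large multiple of a radial function that vanishes for $r\le1$ and has positive first and second derivatives for $r>1$, and cut off outside $\overline{B_4}$.

\begin{lemma}[Estimates for compactly supported functions]\label{lem:interior}
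There are $C,\tau_0\geq 1$ such that the following hold for large $k$ and all $w\in L^2$ with compact support in $B_3$.
\begin{itemize}
\item[(a)] If $n$ is nontrapping, then $\|w\|\le Ck\|\tP w\|_{H_k^{-2}}$.
\item[(b)] If $\phi$ is as above and $\tau_0\le\tau\le k$, then $\|e^{\tau\phi}w\|\le C\tau^{-1/2}k\|e^{\tau\phi}\tP w\|_{H_k^{-2}}$.
\end{itemize}
\end{lemma}

\begin{proof}
By density we may take $w$ smooth. We use the volume form and gradient of $g$, so that $P_g$ is symmetric.

(a) If the bound fails, there is a sequence $k\to\infty$ with $\|w_k\|=1$ and $\|\tP w_k\|_{H_k^{-2}}=o(1/k)$. A subsequence has a matrix-valued semiclassical defect measure; see \cite[Appendix E]{DZ}, applied to each pair of components. By ellipticity, its trace $\nu$ is a probability measure on $\{|x|\le3,\ |\xi|=n(x)\}$.

Let $V$ be the Hamiltonian vector field of $|\xi|^2/n^2$, and let $b\in C_c^\infty(\R^{2d})$ be real. Insert $P_gw_k=-k^{-1}Rw_k+o(1/k)$ into $\ri k([P_g,\mathrm{Op}(b)]w_k,w_k)$ and pass to the limit. Since $\nu$ dominates every entry of the matrix measure, this gives
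\[
\Big|\int Vb\,d\nu\Big|\le C\int|b|\,d\nu,
\]
with $C$ independent of $b$. Take $b\ge0$ equal to one on $\supp\nu$, and let $Y(t):=\int b\circ\exp(tV)\,d\nu$. Then $Y(0)=1$ and $|Y'|\le CY$, so $Y$ never vanishes. But nontrapping gives $Y(t)=0$ for large $t$.

(b) Write $e^{\tau\phi}P_ge^{-\tau\phi}=S+X$, where
\[
S:=P_g-\tau^2k^{-2}|\nabla\phi|^2,\qquad X:=\tau k^{-2}(2\nabla\phi\cdot\nabla+\Delta_g\phi)
\]
are symmetric and antisymmetric, respectively. For $v\in C_c^\infty(B_4)$, integration by parts gives
\[
([S,X]v,v)=\tau k^{-4}\int\Big(4\Hess\phi(\nabla v,\nabla\overline v)+4\tau^2\Hess\phi(\nabla\phi,\nabla\phi)|v|^2-(\Delta_g^2\phi)|v|^2\Big).
\]
Therefore
\[
\|(S+X)v\|^2\ge\|Sv\|^2+c\tau k^{-2}\|k^{-1}\nabla v\|^2-C\tau k^{-4}\|v\|^2 .
\]
Expanding $(Sv,v)$ shows that $\|v\|^2\le2\|k^{-1}\nabla v\|^2+\|Sv\|^2$. Elliptic regularity gives $\|v\|_{H_k^2}\le C(\|Sv\|+\|v\|)$. So for large $k$ and $1\le\tau\le k$,
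\[
\|v\|_{H_k^2}\le C\tau^{-1/2}k\|(S+X)v\| .
\]

Let $\widetilde w:=e^{\tau\phi}w$ and $G:=\chi(1-k^{-2}\Delta)^{-1}$, where $\chi\in C_c^\infty(B_4)$ equals one on $B_3$. Apply the last bound to each component of $v:=G\widetilde w$. Since $\widetilde w=(1-k^{-2}\Delta)v$ on $B_3$, we have $\|\widetilde w\|\le C\|v\|_{H_k^2}$. The coefficients of $S+X$, as an operator in $k^{-1}\partial$, are bounded in $C^\infty$ uniformly for $\tau\le k$. Hence $[S+X,G]$ is $O(1/k)$ on $L^2$. By \eqref{eq:scalar}, replacing $P_g$ by $\tP$ causes a further error $O(1/k)\|\widetilde w\|$ in $H_k^{-2}$. Thus
\[
\|\widetilde w\|\le C\tau^{-1/2}\big(k\|e^{\tau\phi}\tP w\|_{H_k^{-2}}+\|\widetilde w\|\big),
\]
and the last term is absorbed when $\tau_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(i) and Lemma \ref{lem:nt}]
Suppose that $Pu=J^*\widetilde f$ with $\widetilde f\in L^2(B_1)$, and let $\chi\in C_c^\infty(B_3;[0,1])$ equal one near $\overline{B_2}$. By \eqref{eq:reduced}, $\tP(\chi u)=R'\widetilde f+[\tP,\chi]u$. So for $0\le\tau\le k$,
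\[
\|e^{\tau\phi}\tP(\chi u)\|_{H_k^{-2}}\le C\|e^{\tau\phi}\widetilde f\|+Ck^{-1}e^{C\tau}\|u\|_{L^2(B_3\setminus B_2)} .
\]
Testing the equation with $\chi^2e^{2\tau\phi}u$ gives
\[
\|\chi e^{\tau\phi}\cD u\|\le C\|e^{\tau\phi}u\|_{L^2(B_3)}+C\|e^{\tau\phi}\widetilde f\|.
\]
Together with Lemma \ref{lem:interior}(b), these bounds yield, for $\tau_0\le\tau\le k$,
\begin{equation}\label{eq:weighted}
\|e^{\tau\phi}Ju\|_{L^2(B_2)}\le C_2\tau^{-1/2}k\|e^{\tau\phi}\widetilde f\|+Ce^{C\tau}\|u\|_{L^2(B_3\setminus B_2)} .
\end{equation}

Now let $u$ be an outgoing solution of \eqref{eq:pde}, so that $\widetilde f=f-QJu$. With $\tau:=\tau_0+4C_2^2\Lambda^2$, the contribution of $QJu$ is at most half the left-hand side of \eqref{eq:weighted}. Absorbing it, removing the weights, and using Lemma \ref{lem:flux}, we obtain
\[
\|u\|_{\cH}\le e^{C\tau}\Big(k\|f\|+\big(k\|f\|\,\|u\|_{\cH}\big)^{1/2}+e^{-ck}\|u\|_{\cH}\Big).
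\]
If $k\ge C(1+\Lambda^2)$ with $C$ large, this gives
\[
\|u\|_{\cH}\le\Gamma_1k\|f\|,\qquad\Gamma_1:=\exp\big(C(1+\Lambda^2)\big).
\]

It remains to prove existence. Let $t\in[0,1]$ and $(I+tQJ\cS_0)\widetilde f=f$. Then $\cS_0\widetilde f$ solves \eqref{eq:pde} with $tQ$ in place of $Q$, so $\|\widetilde f\|\le(1+\Lambda\Gamma_1)\|f\|$. By the method of continuity, $I+QJ\cS_0$ is invertible on $L^2(B_1)$, with
\begin{equation}\label{eq:LS}
\|(I+QJ\cS_0)^{-1}\|\le1+\Lambda\Gamma_1 .
\end{equation}
Hence $\cS_Q=\cS_0(I+QJ\cS_0)^{-1}$ exists, which proves Theorem \ref{thm:convex}(i).

For Lemma \ref{lem:nt}, take $Q=0$ and $\tau=0$, and use Lemma \ref{lem:interior}(a). In place of \eqref{eq:weighted} we get $\|u\|_{\cH}\le Ck\|f\|+C\|u\|_{L^2(B_3\setminus B_2)}$, and Lemma \ref{lem:flux} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(ii)]
Choose $\eta\le1$ with $\eta\Lambda(1+\Lambda\Gamma_1)\le1/2$, and let $Q\in\cQ(\Lambda,k)$. By \eqref{eq:accuracy} and \eqref{eq:LS}, $I+QJ\cS_{0,N}$ has an inverse of norm at most $2(1+\Lambda\Gamma_1)$. Hence $\mA_Q=\mA_0(I+\cS_{0,N}QJ)$ is invertible, and
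\[
\|\cS_{Q,N}\|=\|\cS_{0,N}(I+QJ\cS_{0,N})^{-1}\|\le2(\Gamma_1+1)(1+\Lambda\Gamma_1)k .
\]
If only $\epsilon$ is perturbed, the same argument runs on the invariant subspace of data $(f_0,0)$, which is all that is needed below. By \eqref{eq:precond}, there is $\Gamma=\Gamma(n,\Lambda)\ge1$ with $\|\mA_{Q'}^{-1}\mA_Q\|\le\Gamma$ for all $Q,Q'$ on the segment from $Q_1$ to $Q_2$.

Let $\cM:=\mA_{Q_2}^{-1}\mA_{Q_1}$. For $s\ge0$,
\[
\cM+sI=(1+s)\,\mA_{Q_2}^{-1}\mA_{(Q_1+sQ_2)/(1+s)} .
\]
Thus $\|\cM\|\le\Gamma$, and $\|(\cM-zI)^{-1}\|\le\Gamma$ for $z\in(-\infty,0]$. So the spectrum of $\cM$ lies in the interior of
\[
Z:=\big\{z\in\mathbb C:\ |z|\le\Gamma+1,\ \dist(z,(-\infty,0])\ge1/(2\Gamma)\big\},
\]
and the resolvent is bounded by $2\Gamma$ on $\partial Z$.

We finish with the standard pseudospectral bound for GMRES \cite{TE}. The set $Z$ has connected complement and does not contain $0$. Runge's theorem, applied to $1/z$, gives a polynomial $\Phi$ with $\Phi(0)=1$ and $|\Phi|\le\pi/(2\Gamma|\partial Z|)$ on $Z$, where $|\partial Z|$ is the length of $\partial Z$. Its degree $m$ depends only on $\Gamma$. Cauchy's formula gives $\|\Phi(\cM)\|\le1/2$, and the polynomial $\Phi^j$ gives the stated bound. The argument applies unchanged with $\cH_N=\cH$.
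\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

We use beams of length about $1/\lambda$ that are tangent to the level sets of $e^{-\lambda^2|x|^2}$. Along such a beam this function changes only by a bounded factor.

After a translation, we may work in a ball $B_{4r_0}$ on which $n=1$ and which lies in the original unit ball. Let $\lambda$ be large, and let $x_j$ run over $\lambda^{-1}\mathbb Z^d\cap B_{3r_0}$. Choose unit vectors $\xi_j$ with $|\xi_j\cdot x_j|<1/\lambda$ such that
\begin{equation}\label{eq:nonres}
|\xi_i+\xi_j+\xi_l|\ne1\ \text{ for all }i,j,l,\qquad|\xi_i+\xi_j-\xi_l|\ne1\ \text{ if }l\notin\{i,j\}.
\end{equation}
This is possible because $d\ge2$. Indeed, the first requirement defines a non-empty open subset of a connected product of spheres, and each condition in \eqref{eq:nonres} excludes only a proper real-analytic subset. Note that \eqref{eq:nonres} implies $\xi_i\ne\pm\xi_j$ for $i\ne j$.

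Take $\zeta\in C_c^\infty(B_2;[0,1])$ equal to one on $B_1$, and put
\[
a_j:=e^{-\lambda^2|x|^2}\zeta\big(\lambda(x-x_j)\big),\qquad b_j:=2\xi_j\cdot\nabla a_j,\qquad\theta_j:=k\,\xi_j\cdot x .
\]
The supports have overlap bounded independently of $\lambda$, and $|\xi_j\cdot x|\le3/\lambda$ on $\supp a_j$. So the vectors $a=(a_j)$ and $b=(b_j)$ satisfy
\[
|b|\le C\lambda e^{-\lambda^2|x|^2}\ \text{ everywhere},\qquad|a|\ge e^{-\lambda^2|x|^2}\ \text{ on }B_{2r_0}.
\]
Let $\chi\in C_c^\infty(B_{2r_0};[0,1])$ equal one on $B_{r_0}$, and let $W:=\chi\,\Sigma(b,a)$. Then $Wa=\chi b$, and bounded overlap gives $\sum_{i,j}|W_{ij}|\le C\lambda$. Define
\[
u_0:=\sum_ja_j\cos\theta_j,\qquad q:=\frac1k\sum_{i,j}(1+\delta_{ij})W_{ij}\sin(\theta_i+\theta_j).
\]
Then $\|q\|_{L^\infty}\le C_3\lambda/k$, and
\begin{align*}
Pu_0&=\frac1k\sum_jb_j\sin\theta_j+O_\lambda(k^{-2}),\\
qu_0&=\frac1{2k}\sum_{i,j,l}(1+\delta_{ij})W_{ij}a_l\big(\sin(\theta_i+\theta_j-\theta_l)+\sin(\theta_i+\theta_j+\theta_l)\big).
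\end{align*}

Since $W$ is symmetric, the terms $\sin(\theta_i+\theta_j-\theta_l)$ with $l\in\{i,j\}$ add up to $k^{-1}\chi\sum_jb_j\sin\theta_j$. By \eqref{eq:nonres}, each other term has the form $k^{-1}c(x)\sin(k\xi\cdot x)$, with $c\in C_c^\infty$ independent of $k$ and $|\xi|\ne1$. For each such term, add $k^{-1}(|\xi|^2-1)^{-1}c(x)\sin(k\xi\cdot x)$ to $u_0$, and call the result $u$. Then
\[
(P-q)u=\frac{1-\chi}{k}\sum_jb_j\sin\theta_j+O_\lambda(k^{-2}).
\]
So $\|(P-q)u\|\le Ck^{-1}\lambda e^{-\lambda^2r_0^2}$ once $k$ is large in terms of $\lambda$. On the other hand, $\|u\|^2\to\frac12\int|a|^2\ge c\lambda^{-d}$ as $k\to\infty$. Since $u$ has compact support, it is outgoing, and therefore
\[
\|\cS_{\diag(-q,0)}\|\ge c\,k\,\lambda^{-1-d/2}e^{\lambda^2r_0^2}.
\]
Taking $\lambda=\Lambda/C_3$ completes the proof. \qed

\end{document}
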